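# Speed Limits for Sampled-Data Stabilization with Euler Models and Quadratic Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled-data controller can be obtained by requiring a quadratic Control Lyapunov Function (CLF) to contract along the Euler model of a feedback linearizable system. We determine how much contraction can be requested. For single-input systems of relative degree $r\ge3$ there is a contraction factor per sample, depending only on $r$, below which every CLF and every choice of feasible inputs make the origin unstable at all small sample periods. This factor is $0.3247\ldots$ for $r=3$, $0.4888\ldots$ for $r=4$, and $1-\Theta(1/r)$ for large $r$. When the zero-dynamics are exponentially stable, the two values and the order $1/r$ are optimal. The double integrator has no such limit: its minimum-norm controller is stabilizing at every sample period for which the constraint is strictly feasible.

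## I. Introduction

Digital controllers for nonlinear systems are usually designed on an approximate discrete time model, because the exact model is unavailable. Existing theory justifies this when the design is fixed and the sample period tends to zero. In practice the sample period is set by the hardware, and the designer raises the convergence rate as far as the model seems to allow. It is then important to know when a Lyapunov certificate for the model stops describing the plant.

Taylor, Dorobantu, Yue, Tabuada, and Ames [1] impose the decrease of a quadratic CLF on the Euler model of the normal form. They select the smallest feasible input through a quadratically constrained quadratic program (QCQP) and obtain practical stability as the sample period $h$ tends to zero. Rescaling the CLF, as in [2], raises the certified rate. In fact, for any $\rho\in(0,1)$, some CLF certifies that the Euler model contracts by the factor $\rho$ at every sample.

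The closest earlier result is an example from the framework of Nešić, Teel, and Kokotović [3], [4]: the deadbeat gain for the Euler model of the triple integrator destabilizes the exact model for every $h$. That example concerns one linear controller, at $\rho=0$. It leaves open whether another CLF, or a nonlinear choice among the feasible inputs, avoids the failure. Later work gives sufficient conditions for transferring stability or safety from approximate models [5], [6], and obstructions to high-order trajectory matching [7]. We know of no earlier bound covering all quadratic CLFs and all feasible inputs.

This paper contributes such a bound and shows how tight it is. First, for single-input systems of relative degree $r\ge3$, Theorem 1 gives a range of $\rho$ in which the Euler constraint *forces* instability for all small $h$. The CLF may depend on $h$, and the controller may be discontinuous or have memory. Second, Theorem 2 gives a range in which a stabilizing design exists, provided the zero-dynamics are exponentially stable:

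| Relative degree | Every design is unstable | Some design is stable |
|---|---|---|
| $1,2$ | never | $\rho>0$ |
| $3$ | $\rho<0.3247\ldots$ | $\rho>0.3247\ldots$ |
| $4$ | $\rho<0.4888\ldots$ | $\rho>0.4888\ldots$ |
| $r\ge5$ | $\rho$ small, or $\rho<1-100/r$ | $\rho>1-\pi/(2r)$ |

The QCQP itself, with its cost placed on the auxiliary input, attains the order $1/r$. For the double integrator, Theorem 3 replaces "sufficiently small $h$" by strict feasibility of the QCQP.

## II. Preliminaries

We consider a single-input system in normal form:

$$\dot\eta=N\eta+B\big(f(\xi)+g(\xi)u\big),\qquad \dot z=q(\xi),\tag{1}$$

where $\xi=(\eta,z)\in\mathbb R^r\times\mathbb R^{n-r}$, the matrix $N$ has ones on its superdiagonal and zeros elsewhere, and $B=(0,\dots,0,1)^\top$. We assume throughout that $f,g,q$ are Lipschitz near the origin, with $f(0)=0$, $q(0)=0$, and $g(0)\ne0$. The *integrator chain* is the case $f=0$, $g=1$, $n=r$.

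The input is held at a value $u_k$ on $[kh,(k+1)h)$, and we write $\xi_k=\xi(kh)$. The Euler model of the output dynamics is:

$$F_h(\xi,u)=\eta+hN\eta+hB\big(f(\xi)+g(\xi)u\big).$$

**Definition 1** (*Certified Inputs*). Let $\rho\in(0,1)$ and $h>0$. A positive definite quadratic form $V$ on $\mathbb R^r$ is a *$(\rho,h)$-CLF* if, for every $\xi$ near the origin, some input $u$ satisfies:

$$V(F_h(\xi,u))\le\rho^2V(\eta).\tag{2}$$

Such an input is *certified* at $\xi$.

The associated minimum-norm controller is:

$$\operatorname*{argmin}_u\ \big|f(\xi)+g(\xi)u\big|^2\quad\text{s.t. (2)}.\tag{CLF-QCQP}$$

For the integrator chain the cost is $|u|^2$, as in [1].

*Remark 1.* The constraint in [1] is $V(F_h)-V\le-hc\lambda_{\min}(Q)\|\eta\|^2$, with $V=\eta^\top P\eta$. It implies (2) with $\rho^2=1-hc\lambda_{\min}(Q)/\lambda_{\max}(P)$. The two constraints coincide in output coordinates for which $P=I$, and [1] permits such coordinates.

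## III. Sampled-Data Models

This section reduces the problem to one that does not involve $h$. Define the scaled state and input:

$$x_i=h^{i-r}\eta_i,\qquad v=h\big(f(\xi)+g(\xi)u\big).$$

Note that $\|\eta\|\le\|x\|$ for $h\le1$. We continue to write $V$ for the CLF expressed in $x$. The Euler model becomes $x^+=Ax+Bv$ with $A=I+N$. The exact model of the integrator chain becomes:

$$x^+=\Phi x+\Gamma v,\qquad \Phi=e^N,\qquad\Gamma=\int_0^1e^{N\tau}B\,d\tau.$$

Every system (1) is close to this model near the origin. The proofs of all lemmas are collected at the end of the paper.

**Lemma 1.** *There are $C,\delta_0>0$ with the following property. Let $h\le1$ and $\delta\le\delta_0$, and set $m_k=|v_k|+h\|\xi_k\|$. If $\|\xi(t)\|\le\delta$ on $[kh,(k+1)h]$, then:*

$$\|x_{k+1}-\Phi x_k-\Gamma v_k\|\le C(h+\delta)m_k,\qquad \|z_{k+1}-z_k-hq(\xi_k)\|\le Chm_k.$$

Our controllers need not be linear, but we will study them through complex linear gains. Write a gain as $K=-(a_r,\dots,a_1)\in\mathbb C^{1\times r}$ and set $a_0=1$. Its Euler characteristic polynomial is:

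$$D_K(\zeta)=\det(\zeta I-A-BK)=\sum_{j=0}^ra_j(\zeta-1)^{r-j}=\prod_{i=1}^r(\zeta-1+\lambda_i).$$

Thus $a_j$ is the $j$th elementary symmetric function of $\lambda_1,\dots,\lambda_r$. Let $K_\lambda$ be the gain with every $\lambda_i=\lambda$. Let $\mathcal K_\rho$ be the set of gains with every $|\lambda_i-1|\le\rho$. This set is compact and connected, being a continuous image of a polydisk.

For the exact model, define:

$$\chi_K(\zeta)=\frac{\det(\zeta I-\Phi-\Gamma K)}{(\zeta-1)^r}=1-K(\zeta I-\Phi)^{-1}\Gamma,\qquad \varphi_K(t)=\sum_{j=0}^ra_j\frac{t^j}{j!}.$$

Since $-K\Phi^{k-1}\Gamma=\varphi_K(k)-\varphi_K(k-1)$, we have:

$$\chi_K(\zeta)=(1-\zeta^{-1})\sum_{k\ge0}\varphi_K(k)\zeta^{-k},\qquad|\zeta|>1.\tag{3}$$

For $r\le4$, summing the series and setting $w=(\zeta+1)/(\zeta-1)$ gives:

$$\chi_K=1-(1-w)\Big(\frac{a_1}2+\frac{a_2w}4+\frac{a_3(3w^2-1)}{24}+\frac{a_4w(3w^2-2)}{48}\Big),\tag{4}$$

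where $a_j=0$ for $j>r$. The disk $|\zeta|<1$ corresponds to $\operatorname{Re}w<0$.

The certified inputs form an interval, as in [8]. We attach an ellipsoid of complex gains to this interval.

**Lemma 2.** *For every $(\rho,h)$-CLF there are real $K_c\in\mathbb R^{1\times r}$ and $S\in\mathbb R^{r\times r}$ such that (2) is equivalent to $|v-K_cx|\le\|Sx\|$, and:*

$$\mathcal E(K_c,S)\triangleq\{K_c+\theta S\mid\theta\in\mathbb C^{1\times r},\ \|\theta\|\le1\}\subseteq\mathcal K_\rho.\tag{5}$$

Let $\mathcal A_\rho$ be the set of real pairs $(K_c,S)$ satisfying (5). It is compact because $\mathcal K_\rho$ is. This will make our estimates uniform over all CLFs, however ill-conditioned.

**Definition 2** (*Separation*). A factor $\rho\in(0,1)$ is *separating* if, for every $(K_c,S)\in\mathcal A_\rho$, there is an $R>1$ such that:

1. no $\chi_K$ with $K\in\mathcal E(K_c,S)$ vanishes on $|\zeta|=R$;
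2. $\chi_{K_c}$ has a zero in $|\zeta|>R$.

## IV. Instability

We first identify separating factors and then show that they force instability. Let $\ell_3$ and $\ell_4$ be the roots in $(0,1)$ of $\ell^3-36\ell+24$ and $\ell^3-12\ell+6$, respectively. By (4), these are the values of $\lambda$ at which $\chi_{K_\lambda}(-1)=0$. Set:

$$\rho_3=1-\ell_3=0.3247\ldots,\qquad\rho_4=1-\ell_4=0.4888\ldots$$

**Lemma 3.** *For $r\in\{3,4\}$, every $\rho\in(0,\rho_r)$ is separating.*

**Lemma 4.** *For each $r\ge5$ there is a $\rho_r\in(0,1)$, with $\rho_r\ge1-100/r$, such that every $\rho\in(0,\rho_r)$ is separating.*

**Theorem 1.** *Consider (1) with $r\ge3$, and let $\rho\in(0,\rho_r)$. There are $h^*,\delta>0$ such that the following holds for every $h\in(0,h^*)$ and every $(\rho,h)$-CLF. There is a state $\xi^\circ\ne0$ such that no solution that starts at a nonzero multiple of $\xi^\circ$ and uses certified inputs satisfies $\|\xi(t)\|\le\delta$ for all $t\ge0$.*

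*For the integrator chain, every $h>0$ is allowed, and all such solutions are unbounded.*

The proof uses the two-sided signal argument behind classical frequency-domain instability criteria [9], [10].

*Proof.* Take $(K_c,S)\in\mathcal A_\rho$ with its radius $R$, and let $M=\Phi+\Gamma K_c$. On $|\zeta|=R$ we have:

$$\det(\zeta I-M-\Gamma\theta S)=\det(\zeta I-M)\big(1-\theta S(\zeta I-M)^{-1}\Gamma\big).$$

The left side is nonzero for all $\|\theta\|\le1$, so $\|S(\zeta I-M)^{-1}\Gamma\|<1$. With $R$ fixed, this inequality persists for nearby pairs. So do the absence of eigenvalues of $M$ on the circle and the presence of one outside it.

A finite cover of $\mathcal A_\rho$ therefore gives constants $R_0>1$, $\gamma<1$, and $C$ with the following property. Every pair has a radius $R\ge R_0$ such that $M$ has an eigenvalue of modulus greater than $R$, and:

$$\|S(\zeta I-M)^{-1}\Gamma\|\le\gamma,\qquad\|(\zeta I-M)^{-1}\|\le C\qquad(|\zeta|=R).\tag{6}$$

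Below, $C$ may increase from line to line, but never depends on $h$, $\delta$, or the CLF.

Fix a CLF and take its pair from Lemma 2. Choose a real vector $x^\circ\ne0$ in the invariant subspace of $M$ belonging to the eigenvalues of modulus greater than $R$. Let $\xi^\circ$ be the state with scaled output $x^\circ$ and $z=0$.

Suppose a solution with certified inputs starts at a nonzero multiple of $\xi^\circ$ and stays in the $\delta$-ball. Set $d_k=v_k-K_cx_k$. Since $\mathcal A_\rho$ is bounded, $|v_k|\le C\|x_k\|$. With $\varepsilon=C(h+\delta)$, Lemmas 1 and 2 give:

$$\begin{aligned}x_{k+1}&=Mx_k+\Gamma d_k+e_k,&|d_k|&\le\|Sx_k\|,\\ \|e_k\|&\le\varepsilon(\|x_k\|+\|z_k\|),\qquad&\|z_{k+1}\|&\le(1+\varepsilon)\|z_k\|+\varepsilon\|x_k\|.\end{aligned}\tag{7}$$

For $k<0$, set $x_k=M^kx_0$, inverting $M$ on the chosen subspace, and set $d_k,e_k,z_k$ to zero. Then (7) holds for all $k\in\mathbb Z$. Define:

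$$\|x\|_R^2=\sum_{k\in\mathbb Z}R^{-2k}\|x_k\|^2.$$

All four sequences have finite norm. They are bounded for $k\ge0$, and $R^{-k}x_k$ decays exponentially as $k\to-\infty$.

Their two-sided transforms satisfy $\hat x=(\zeta I-M)^{-1}(\Gamma\hat d+\hat e)$ on $|\zeta|=R$. By Parseval's identity and (6):

$$\|d\|_R\le\|Sx\|_R\le\gamma\|d\|_R+C\|e\|_R.$$

Hence $\|d\|_R\le C\|e\|_R$, and then $\|x\|_R\le C\|e\|_R$. The last inequality in (7) gives $(R-1-\varepsilon)\|z\|_R\le\varepsilon\|x\|_R$. If $2\varepsilon\le R_0-1$, it follows that $\|z\|_R\le\|x\|_R$, and so:

$$\|x\|_R\le2C\varepsilon\|x\|_R.$$

For small $h^*$ and $\delta$ this contradicts $x_0\ne0$.

For the integrator chain, $e_k=0$ for every $h$, so the same argument excludes every bounded solution. ∎

Write $\rho=e^{-\alpha h}$, so that $\alpha$ is the certified decay rate. In the setting of Theorem 1, stability requires $\alpha h<1.125$ for $r=3$ and $\alpha h<0.716$ for $r=4$. For all $r\ge3$ it requires $\alpha h\le C_0/r$, with an absolute constant $C_0$.

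*Remark 2.* The unstable range meets the explicit range of sample periods in [1, Lemma 4]. Place the continuous time poles of the triple integrator at $-1$, $-1.005$, and $-1.01$, and use coordinates in which the closed-loop matrix $A_{\rm cl}$ is diagonal. Take $P=I$, $Q=-2A_{\rm cl}$, and $c=1/2$. That lemma guarantees feasibility for $h\le0.98$, and its constraint is (2) with $\rho^2=1-h$. For $h\in[0.9,0.98]$ we have $\rho<\rho_3$, so every feasible controller has unbounded solutions. This does not contradict the stability guarantee in [1], which concerns $h\to0$ with $P$ fixed.

## V. Stabilization and Optimization-Based Control

We now show that the limits of Theorem 1 are optimal for $r=3,4$ and of the correct order for large $r$. Set $\ell_2=1$.

**Lemma 5.** *The matrix $\Phi+\Gamma K$ is Schur stable in each of the following cases:*

- *(a) $r\in\{2,3,4\}$ and $K=K_\lambda$, with $\lambda<\ell_r$ sufficiently close to $\ell_r$;*
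- *(b) $K=K_\lambda$ with $0<\lambda<\pi/(2r)$;*
- *(c) $K=K_\lambda/(1+\rho^r)$ with $\lambda=1-\rho^2=1/(3r)$.*

The gain in (c) is produced by the QCQP:

**Lemma 6.** *For every $\rho\in(0,1)$ and $h>0$, there is a $(\rho,h)$-CLF for which (CLF-QCQP) gives $v=K_\lambda x/(1+\rho^r)$, where $\lambda=1-\rho^2$.*

**Theorem 2.** *Suppose that $z$ is absent, or that $q$ is continuously differentiable and $\dot z=q(0,z)$ is locally exponentially stable. Let $\rho\in(0,1)$, with $\rho>\rho_r$ if $r\in\{3,4\}$, and $\rho>1-\pi/(2r)$ if $r\ge5$.*

*For all sufficiently small $h$, there are a $(\rho,h)$-CLF and a static feedback with certified inputs that make the origin of the sampled-data system locally exponentially stable. For $\rho^2=1-1/(3r)$, the feedback can be taken to be (CLF-QCQP). The region of attraction may depend on $h$.*

*Proof.* By Lemma 5(a) or (b), choose $K=K_\lambda$ with $|1-\lambda|<\rho$ and $M=\Phi+\Gamma K$ Schur stable. A Lyapunov equation for $(A+BK)/\rho$ gives a $(\rho,h)$-CLF that certifies $v=Kx$. For the claim about (CLF-QCQP), take $K$ and the CLF from Lemmas 5(c) and 6 instead. In both cases the feedback is $u=(Kx/h-f(\xi))/g(\xi)$.

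The Jacobian $J=\partial_zq(0)$ is Hurwitz. Choose norms and constants $\beta<1$ and $c>0$ such that, for small $h$:

$$\|Mx\|_*\le\beta\|x\|_*,\qquad\|(I+hJ)z\|_\circ\le(1-ch)\|z\|_\circ.$$

On the $\delta$-ball, $\|q(\xi)-Jz\|\le C\|\eta\|+o(1)\|z\|$, where $o(1)\to0$ as $\delta\to0$. Let $W_k=\|x_k\|_*+\|z_k\|_\circ$. Lemma 1 gives:

$$W_{k+1}\le\big(\beta+C(h+\delta)\big)\|x_k\|_*+\big(1-ch+Ch(h+\delta+o(1))\big)\|z_k\|_\circ.$$

For small $h$ and $\delta$, this is at most $(1-ch/2)W_k$.

For fixed $h$ we have $|u_k|=O(W_k)$. If $W_k$ is small, Grönwall's inequality keeps the solution in the $\delta$-ball during the next sample period, with $\|\xi(t)\|=O(W_k)$. The result follows by induction. ∎

At relative degree two, the minimum-norm controller needs neither a special CLF nor a small sample period. The next result also allows $m$ identical channels, with (2) and (CLF-QCQP) read for vector inputs. For $m=1$ it covers every quadratic CLF.

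**Theorem 3.** *Consider $\dot\eta_1=\eta_2$, $\dot\eta_2=u$, with $\eta_1,\eta_2,u\in\mathbb R^m$. Let $V=p_1\|\eta_1\|^2+2p_2\eta_1^\top\eta_2+p_3\|\eta_2\|^2$ be positive definite, and let $h>0$ and $\rho\in(0,1)$. If (2) can be satisfied strictly at every $\eta\ne0$, then (CLF-QCQP) makes the exact sampled-data system globally exponentially stable.*

*Proof.* In scaled coordinates, normalize $V=p\|x_1\|^2+2bx_1^\top x_2+\|x_2\|^2$, so that $p>b^2$. The Euler and exact successors are:

$$x^a(v)=(x_1+x_2,\ x_2+v),\qquad x^+=(x_1+x_2+v/2,\ x_2+v).$$

We first construct a feasible input. Set $\kappa=2b-p$ and $v^1=-\kappa x_1-2x_2$. Expanding gives $V(x^a(v^1))=(1-\kappa)V(x)$. At any nonzero $x$ with $(b-\kappa)x_1+(b-1)x_2=0$, the input $v^1$ minimizes $V(x^a(\cdot))$. Strict feasibility therefore implies $1-\kappa<\rho^2$. In particular $\kappa>0$ and $b>0$, and:

$$\theta\triangleq(1-\rho^2)/\kappa\in(0,1),\qquad c\triangleq p/b\in(b,2).$$

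The input $v^0=-cx_2$ satisfies:

$$V(x^a(v^0))-V(x)=(2-c)(b-c)\|x_2\|^2\le0.$$

By convexity, $\theta v^1+(1-\theta)v^0$ is feasible. The minimum-norm input $v$ thus obeys:

$$\|v\|^2\le\theta\|v^1\|^2+(1-\theta)\|v^0\|^2.\tag{8}$$

Now define the positive definite form $W(x)=V(x_1-x_2/2,\,x_2)+\frac b2\|x_2\|^2$. Direct expansion gives three identities:

$$\begin{aligned}W(x^+)-W(x)&=V(x^a(v))-V(x)-p\|x_2\|^2+\tfrac b2\|v\|^2,\\ \tfrac b2\|v^1\|^2-\kappa V(x)-p\|x_2\|^2&=-\kappa(p-b^2+bp/2)\|x_1\|^2,\\ \tfrac b2\|v^0\|^2-p\|x_2\|^2&=-p(1-c/2)\|x_2\|^2.\end{aligned}$$

Combining them with (8) and $V(x^a(v))-V(x)\le-\theta\kappa V(x)$ yields:

$$W(x^+)-W(x)\le-\theta\kappa(p-b^2+bp/2)\|x_1\|^2-(1-\theta)p(1-c/2)\|x_2\|^2.$$

The right side is negative definite. By (8), the state between samples is bounded by a multiple of the preceding sample. ∎

*Remark 3.* Strict feasibility cannot be dropped. For $b=1$ and $\rho^2=p-1\in(0,1)$, the only feasible input at $(0,x_2)$ is $-2x_2$, which produces an orbit of period two. The objective also matters. For $m=1$ and $b>1$, the feedback that minimizes $V(x^a(\cdot))$ has $a_1=1+b>2$. Then $\chi_K(-1)<0$ by (4), so this certified feedback is destabilizing.

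## VI. Conclusions

For single-input systems of relative degree at least three, quadratic CLF constraints on the Euler model have a speed limit. No choice of CLF or of feasible input removes it. We found the limit exactly for relative degrees three and four, and up to a constant factor in general. It is a property of the Euler model: replacing $(A,B)$ by the controllable pair $(\Phi,\Gamma)$, as in [11], keeps the constraint convex and permits any contraction factor on the integrator chain.

For $r\ge5$ the exact threshold remains open, and the constant $100$ has not been optimized. We also do not know whether the minimum-norm controller reaches $\rho_3$ and $\rho_4$, or what limits hold for coupled multi-input systems.

## Proofs of Lemmas

*Proof of Lemma 1.* Choose $\delta_0$ so that, on the $\delta_0$-ball, $f,g,q$ are Lipschitz and $|g|$ is bounded away from zero. Then $h|u_k|\le Cm_k$ and $\|\dot\xi\|\le C(\|\xi\|+|u_k|)$. Grönwall's inequality gives $\|\xi(t)-\xi_k\|\le Cm_k$, and integrating $\dot z=q(\xi)$ gives the second estimate.

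In the time variable $\tau=t/h$ we have:

$$\frac{dx}{d\tau}=Nx+B\Big(v_k+h\big(f(\xi)-f(\xi_k)\big)+\big(g(\xi)-g(\xi_k)\big)hu_k\Big).$$

The term containing $f$ is at most $Chm_k$ in modulus. Since $\|\xi-\xi_k\|\le2\delta$, the term containing $g$ is at most $C\delta m_k$. Variation of constants gives the first estimate. ∎

*Proof of Lemma 2.* Write $V(x)=x^*Px$, and set $\beta=B^\top PB$ and $K_c=-B^\top PA/\beta$. For complex $x$ and $v$:

$$V(Ax+Bv)=V((A+BK_c)x)+\beta|v-K_cx|^2.$$

By feasibility and homogeneity, the form $\rho^2V(x)-V((A+BK_c)x)$ is positive semidefinite. Write it as $\beta\|Sx\|^2$ with $S$ real. This gives the stated equivalence.

For $K\in\mathcal E(K_c,S)$ we have $|Kx-K_cx|\le\|Sx\|$. Hence $V((A+BK)x)\le\rho^2V(x)$ on $\mathbb C^r$, and applying this to eigenvectors gives (5). ∎

*Proof of Lemma 3.* We use the Grace–Walsh–Szegő theorem [12, Ch. 3]: if a polynomial $\Psi$ is symmetric and affine in each variable, and $\lambda_1,\dots,\lambda_r$ lie in a closed disk, then $\Psi(\lambda_1,\dots,\lambda_r)=\Psi(\lambda,\dots,\lambda)$ for some $\lambda$ in that disk.

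**Claim 1.** *If $|\lambda-1|<\rho_r$, $|\zeta|=1$, and $\zeta\ne1$, then $\chi_{K_\lambda}(\zeta)\ne0$.*

Assume the claim. The value $\chi_K(\zeta)$ is symmetric and affine in each $\lambda_i$, so the claim extends to every $K\in\mathcal K_\rho$. At $\zeta=1$, (4) gives $\det(I-\Phi-\Gamma K)=a_r=\prod_i\lambda_i\ne0$. Thus $\Phi+\Gamma K$ has no eigenvalue on the unit circle for any $K\in\mathcal K_\rho$. By compactness, the same holds on an annulus $1\le|\zeta|\le R$ with $R>1$.

By connectedness, the number of eigenvalues in $|\zeta|>R$ is constant on $\mathcal K_\rho$. For $\lambda=1$, (4) gives $\chi_{K_1}(-1)<0$, while $\chi_{K_1}(\zeta)\to1$ as $\zeta\to-\infty$. This number is therefore positive, and $\rho$ is separating.

It remains to prove the claim. Put $w=i\omega$, $\lambda=X+iY$, and $\sigma=\lambda w$. Formula (4) factors as:

$$1-\chi_{K_\lambda}=(1-w)\,\frac r2\,\lambda(1+\gamma_1\sigma)(E-\gamma_3\lambda^2),\qquad E=1+\frac\sigma2+\gamma_2\sigma^2.$$

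Here $(\gamma_1,\gamma_2,\gamma_3)$ equals $(0,\frac1{12},\frac1{36})$ for $r=3$ and $(\frac14,\frac18,\frac1{12})$ for $r=4$. We show that $H\triangleq|1-\chi_{K_\lambda}|>1$.

Write $\ell=\ell_r>1/2$. Since $|\lambda-1|<\rho_r<0.489$, we have:

$$\ell<X<2-\ell,\qquad Y^2<(X-\ell)(2-\ell-X),\qquad|Y|\le\rho_r\min\{1,|\lambda|\}.$$

Also $|\lambda(1+\gamma_1\sigma)|=|\lambda|^2\,|\lambda^{-1}+i\gamma_1\omega|\ge X$. Therefore:

$$H\ge\frac r2X\big(|E|-\gamma_3|\lambda|^2\big)\sqrt{1+\omega^2}.\tag{9}$$

Let $U=\operatorname{Re}\sigma=-\omega Y$, so that $|U|\le\rho_r|\sigma|$. Expanding gives:

$$|E|^2=(1+U/2)^2+(\gamma_2|\sigma|^2+U/2)^2+(\tfrac14-2\gamma_2)(|\sigma|^2-2U^2),\tag{10}$$

and the last term is nonnegative.

*Case $|\omega|\ge5/2$.* Here $\sqrt{1+\omega^2}>2.69$. Apply Cauchy–Schwarz to (10) with weights $(0.8,0.6)$:

$$|E|\ge0.8-0.7\rho_r|\sigma|+0.6\gamma_2|\sigma|^2\ge0.8-\frac{0.49\rho_r^2}{2.4\gamma_2}.$$

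This exceeds $0.54$ for $r=3$ and $0.4$ for $r=4$.

For $r=3$ we have $\frac32X>1$ and $\gamma_3|\lambda|^2<0.05$, so $H>0.49\cdot2.69>1$. For $r=4$ we have $|\lambda|^2<2X-\frac34$, so $H\ge2.69\cdot2X(0.4625-X/6)$. This concave function of $X$ exceeds $1$ at both $X=\frac12$ and $X=\frac32$, so $H>1$.

*Case $|\omega|\le5/2$.* By (10):

$$|E|-\gamma_3|\lambda|^2\ge Z\triangleq1-\gamma_3|\lambda|^2-|\omega Y|/2>1-0.185-0.612>\tfrac15.$$

In this range $\sqrt{1+\omega^2}\ge1+\omega^2/3.7$. Completing the square in $|\omega|$ gives:

$$Z\sqrt{1+\omega^2}\ge Z+\frac{\omega^2}{18.5}\ge1-\gamma_3|\lambda|^2-\frac{18.5}{16}Y^2\ge1-\gamma_3X^2-\frac54Y^2.$$

Insert this into (9), and use the bound on $Y^2$ together with $\frac r2\ell(1-\gamma_3\ell^2)=1$:

$$H-1\ge\frac r2(X-\ell)\Big[1-\gamma_3(X^2+X\ell+\ell^2)-\frac54X(2-\ell-X)\Big].$$

We have $X^2+X\ell+\ell^2\le4-2\ell+\ell^2\le\frac{13}4$ and $X(2-\ell-X)\le\frac9{16}$. The bracket is thus at least $1-\frac{13}{48}-\frac{45}{64}>0$. ∎

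*Proof of Lemma 4.* We first treat small $\rho$. For $r\ge5$:

$$\operatorname{tr}(\Phi+\Gamma K_1)=r-\sum_{j\ge1}\binom rj\frac1{j!}<-\frac{r(r-1)}4\le-r.$$

The spectral radius therefore exceeds $1$. Choose $R>1$ below the spectral radius and different from the modulus of every eigenvalue. As $\rho\to0$, the set $\mathcal K_\rho$ shrinks to $\{K_1\}$, so all small $\rho$ are separating.

It remains to treat $r(1-\rho)\ge100$. Fix $(K_c,S)\in\mathcal A_\rho$. Let $a_j$ be the coefficients of $K_c$, and set $c_j=a_j/j!$ and $\varphi=\varphi_{K_c}$. Note that $a\triangleq a_1=\sum_i\lambda_i\ge r(1-\rho)\ge100$. We will find a circle on which the term $k=1$ dominates the series (3), for every $K\in\mathcal E(K_c,S)$.

*Step 1: coefficients.* Let $p(t)=\sum_ja_jt^j=\prod_i(1+\lambda_it)$. Since $|\lambda_i-1|<1$, this is a product of real factors $\psi$ of two kinds:

- $\psi=1+\alpha t$, with $0<\alpha\le2$;
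- $\psi=1+\alpha t+\beta t^2$, with $\alpha^2/4\le\beta\le\alpha\le4$.

Each factor satisfies $(1-2t)\psi'\preceq\alpha\psi\preceq(1+2t)\psi'$, where $\preceq$ compares coefficients. Multiply by the remaining factors, whose coefficients are nonnegative, and sum. This gives $(1-2t)p'\preceq ap\preceq(1+2t)p'$, that is:

$$(a-2j)c_j\le(j+1)^2c_{j+1}\le(a+2j)c_j.\tag{11}$$

*Step 2: growth after $t=1$.* By Cauchy–Schwarz and (11), for $t>0$:

$$(t\varphi')^2\le\varphi\sum_jj^2c_jt^j\le t\varphi\,(a\varphi+2t\varphi').$$

Hence $\varphi'/\varphi\le1+\sqrt{1+a/t}$. Let $L=\lfloor\sqrt a\rfloor\ge10$, so that $\sqrt{a+2}<L+1.1$. For $k\ge1$:

$$\ln\frac{\varphi(k+1)}{\varphi(k)}\le1+\int_1^2\sqrt{\frac{a+2}t}\,dt\le0.83L+1.92\triangleq\ln G.$$

*Step 3: size at $t=1$.* By (11):

$$\varphi(1)\ge c_L\ge\frac{L^{2L}}{(L!)^2}\prod_{j<L}\Big(1-\frac{2j}{L^2}\Big)\ge\frac{e^{2L-1.12}}{6.4L}.$$

We used $1-y\ge e^{-1.12y}$ on $[0,0.18]$ and Stirling's bound $(L!)^2\le6.4L(L/e)^{2L}$. Consequently:

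$$\frac{\varphi(1)}G\ge\frac{e^{1.17L-3.04}}{6.4L}\ge\frac{e^{8.66}}{64}>90.$$

*Step 4: the other gains.* Let $K\in\mathcal E(K_c,S)$ and $\vartheta=D_K/D_{K_c}-1$. For complex $|c|\le1$, the gain $K_c+c(K-K_c)$ lies in $\mathcal K_\rho$ and has Euler polynomial $D_{K_c}(1+c\vartheta)$. Hence $|\vartheta|<1$ on $|\zeta|\ge1$. By Cauchy's estimate, $\vartheta=\sum_{j\ge1}\vartheta_j\zeta^{-j}$ with $|\vartheta_j|\le1$.

The Laplace transform of $\varphi_K$ is $D_K(1+s)/s^{r+1}$. The function $\vartheta(1+s)$ is the Laplace transform of:

$$e^{-t}\sum_{j\ge1}\vartheta_j\frac{t^{j-1}}{(j-1)!},$$

which has modulus at most $1$. The difference $\varphi_K-\varphi$ is the convolution of this function with $\varphi$, so $|\varphi_K(t)-\varphi(t)|\le\int_0^t\varphi$.

Now $\int_0^1\varphi=\sum_jc_j/(j+1)\le(\varphi(1)+1)/2$, and $\varphi$ is increasing. With Step 2, this gives:

$$|\varphi_K(1)|\ge\frac{\varphi(1)-1}2,\qquad|\varphi_K(k)|\le(k+1)G^{k-1}\varphi(1)\quad(k\ge2).$$

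*Step 5: separation.* Take $R=10G$. Since $\sum_{k\ge2}(k+1)10^{1-k}<0.35$, Steps 3 and 4 give:

$$\sum_{k\ne1}|\varphi_K(k)|R^{1-k}\le10G+0.35\,\varphi(1)<|\varphi_K(1)|.$$

By (3), $\chi_K$ has no zero on $|\zeta|=R$. By Rouché's theorem in the variable $1/\zeta$, the series in (3) has exactly one zero in $|1/\zeta|<1/R$. That zero is not $1/\zeta=0$, where the series equals $1$. Thus $\rho$ is separating. ∎

*Proof of Lemma 5.* (a) At $\lambda=\ell_r$, formula (4) equals $w$ times the following polynomial, with coefficients rounded:

$$\begin{array}{ll}r=2:&0.75+0.25w,\\ r=3:&0.658+0.303w+0.038w^2,\\ r=4:&0.611+0.322w+0.0625w^2+0.0043w^3.\end{array}$$

Each is Hurwitz. For the cubic this follows from $0.322\cdot0.0625>0.611\cdot0.0043$. Decreasing $\lambda$ slightly makes the constant term of (4) positive, which moves the simple root $w=0$ into the left half-plane.

(b), (c) We use the small-gain treatment of the hold from [13]. Apply $K=K_\lambda/(1+\nu)$ to the integrator chain with unit sample period, where $\nu=0$ in (b) and $\nu=\rho^r$ in (c). Set:

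$$y=-K_\lambda x,\qquad\Delta(\tau)=y(\tau)-y(\lfloor\tau\rfloor),\qquad T(s)=\Big(\frac s{s+\lambda}\Big)^r.$$

Then $(1+\nu)v=\Delta-y$, and the transfer function from $v$ to $y$ is $1/T-1$. Regarded as a system with input $\Delta$, the loop has characteristic polynomial proportional to $(s+\lambda)^r+\nu s^r$. This is Hurwitz, since $|s+\lambda|>|s|$ when $\operatorname{Re}s\ge0$. The $L^2$ gain from $\Delta$ to $\dot y$ is:

$$\gamma=\sup_{\omega>0}\frac{\omega\,|1-T(i\omega)|}{|1+\nu T(i\omega)|}.$$

The signal $\Delta$ vanishes at the start of each period. Wirtinger's inequality therefore gives, in $L^2[0,k]$ for every integer $k\ge1$:

$$\|\Delta\|\le\tfrac2\pi\|\dot y\|\le\tfrac2\pi\big(\gamma\|\Delta\|+C\|x(0)\|\big).$$

If $\gamma<\pi/2$, then $\Delta\in L^2[0,\infty)$. Every solution then tends to zero, which proves Schur stability.

We have $\omega|1-T(i\omega)|\le\omega r\lambda/|i\omega+\lambda|\le r\lambda$, which proves (b).

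In (c), $r\lambda=1/3$ and $1-\nu\ge1-e^{-1/6}>0.153$. The phase of $T(i\omega)$ is $\phi=r\arctan(\lambda/\omega)\le1/(3\omega)$. There are two cases:

- If $\phi\ge2.9$, then $\omega\le1/8.7$, and the ratio defining $\gamma$ is at most $2/(8.7\cdot0.153)<1.51$.
- If $\phi\le2.9$, then $|1+\nu T|\ge\sin2.9>0.23$, and the ratio is at most $1/(3\cdot0.23)<1.45$.

Hence $\gamma<\pi/2$. ∎

*Proof of Lemma 6.* We use a discounted form of the minimum-energy CLF that appears in [8]. Let $K=K_\lambda$ and $M=A+BK$, so that every eigenvalue of $M$ equals $\rho^2$. Define:

$$V(x)=\sum_{k\ge0}\rho^{-2k}(KM^kx)^2.$$

If $V(x)=0$, then $A^kx=M^kx\to0$. Since $A$ is unipotent, $x=0$. So $V$ is positive definite.

Run the Euler model from $x$, with $v_0=v$ and $v_k=Kx_k$ for $k\ge1$. For a polynomial $p_x$ independent of $v$:

$$\sum_{k\ge0}v_k\zeta^{-k}=\Big(\frac{\zeta-1}{\zeta-\rho^2}\Big)^r\Big(v-Kx+\frac{\zeta\,p_x(\zeta)}{(\zeta-1)^r}\Big).$$

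On $|\zeta|=\rho$, the first factor has modulus $\rho^{-r}$. The last fraction is analytic on $|\zeta|\le\rho$ and vanishes at $0$, so it is orthogonal to constants on this circle. Applying Parseval's identity to $\sum_k\rho^{-2k}v_k^2$ yields:

$$v^2+\rho^{-2}V(Ax+Bv)=V(x)+\rho^{-2r}(v-Kx)^2.$$

Thus (2) is equivalent to $|v-Kx|\le\rho^r|v|$. The feasible inputs form the interval with endpoints $Kx/(1\pm\rho^r)$, and its point of least modulus is $Kx/(1+\rho^r)$. ∎
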